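# A Short Proof of the Dichotomy for Weakly Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jafarpour, Cisneros-Velarde, and Bullo proved a dichotomy for time-invariant systems that are weakly contracting, in an arbitrary norm, on a closed convex invariant subset of $\mathbb R^n$: either an equilibrium exists and all trajectories are bounded, or none exists and all are unbounded. The existing proofs rest on Brouwer's theorem. We give a one-paragraph proof that uses no fixed-point theorem. For continuously differentiable vector fields in the same setting, we also prove that trajectories converge if the norm is polyhedral and an equilibrium exists, or if the system is doubly contracting and its subspace of equilibria meets the invariant set. Finally, we show that the weighted $\ell_p$ synchronization test of the same paper is valid on all connected undirected graphs only when $p=2$.

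**Index Terms:** contraction theory, nonexpansive flows, stability, synchronization.

## I. Introduction

*Problem description.* A system is weakly contracting when the matrix measure of its Jacobian is nonpositive. Its trajectories cannot move apart, but they need not approach each other, so Banach's theorem does not apply to its flow. Jafarpour, Cisneros-Velarde, and Bullo [1, Theorem 19] showed that one bounded trajectory in a closed convex invariant set nevertheless forces an equilibrium, whatever the norm. They also showed that an equilibrium with Hurwitz Jacobian attracts the whole set. Among the several results of [1], we take this dichotomy as the main theorem, and we look for an elementary proof of it.

*Literature review.* The proof in [1] has two stages. A three-step lemma builds a compact convex invariant set from unions and intersections of balls. Yorke's theorem, a version of Brouwer's theorem for flows, then places an equilibrium in that set. The simplest proof we know is by Duvall and Sontag [2, Lemma 1 and Proposition 1]. They shorten the first stage using the backward invariance of omega-limit sets. They derive the second from Brouwer's theorem, the flow-box theorem, and a covering argument.

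Metric fixed-point theory offers other routes. DeMarr [3] and Kirk [4] shrink invariant convex sets with the help of Zorn's lemma and normal structure, a notion due to Brodskii and Milman [5]. Browder [6] passes to the limit in fixed points of strict contractions. Edelstein [7] introduced the asymptotic center of an orbit, which is a fixed point when the space is uniformly convex.

*Contribution.* We prove the dichotomy by considering the asymptotic center of a trajectory inside an invariant set of least dimension. This center has no room to extend in any direction, so it is a single point and hence an equilibrium. The proof needs no fixed-point theorem, limit-set theory, or approximating systems. The Hurwitz case follows from the connectedness of the domain.

We then treat the other two convergence theorems of [1], again for $C^1$ fields on closed convex invariant sets. We prove [1, Theorem 21] for every polyhedral norm and without analyticity. We prove [1, Theorem 24] with semi-contraction required only on the subspace of equilibria.

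Three points in the printed statements of [1] need adjustment, and we give examples showing that each adjustment is necessary.

- The invariant set in the dichotomy must be closed, or else the equilibrium may lie only in its closure.
- The convergence rate is a supremum of exponents that need not be attained, and the multiplicative constant is uniform only on bounded sets.
- In the doubly-contracting case, the subspace of equilibria must meet the invariant set.

The synchronization theorem [1, Theorem 30] cannot be proved as stated. We recall the short proof for $p=2$ and give a counterexample for every other $p\in[1,\infty]$. We neither use nor revisit the theorems on semi-measures and semi-contraction in [1, Section III]. All references to [1] are to its arXiv version.

*Paper organization.* Section II fixes notation. Section III proves the dichotomy and the polyhedral convergence theorem. Section IV concerns doubly-contracting systems, and Section V concerns synchronization.

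## II. Notation

Let $\|\cdot\|$ be a norm on $\mathbb R^n$. Its matrix measure
$$\mu(A)=\lim_{h\to0^+}\frac{\|I+hA\|-1}{h}$$
is a continuous convex function of $A$. We write $\alpha(A)$ for the largest real part of an eigenvalue of $A$. The dimension of a convex set is that of its affine hull. Every nonempty convex set in $\mathbb R^n$ has a relative interior point, that is, a point interior to it within its affine hull.

In Sections III and IV we consider
$$\dot x=f(x),\qquad f\in C^1(\mathbb R^n,\mathbb R^n), \tag{1}$$
with flow $\phi_t$. A set is *invariant* if solutions starting in it exist and remain in it for all $t\ge0$. The system is *weakly contracting* on $C$ if $\mu(Df(x))\le0$ for all $x\in C$. A trajectory *converges to $x^*$ with rate $\kappa$* if $\|x(t)-x^*\|=O(e^{-\beta t})$ for every $\beta<\kappa$.

We use three textbook facts.

**(F1)** If $\dot e=A(t)e$ with $A$ continuous and $\mu(A(t))\le-\beta$, then $e^{\beta t}\|e(t)\|$ is nonincreasing. This is Coppel's inequality. It follows from $\|e(t+h)\|\le\|I+hA(t)\|\,\|e(t)\|+o(h)$.

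**(F2)** If $\alpha(A)<-\beta$, then some inner-product norm has a measure $\mu'$ with $\mu'(A)<-\beta$. The norm comes from the Lyapunov equation for $A+\beta I$.

**(F3)** If $f(x^*)=0$ and $0<\beta<-\alpha(Df(x^*))$, then there are $\delta>0$ and $M_0\ge1$ such that $\|\phi_t(y)-x^*\|\le M_0e^{-\beta t}\|y-x^*\|$ whenever $\|y-x^*\|\le\delta$ and $t\ge0$. This is Lyapunov's linearization theorem.

## III. Weakly Contracting Systems

### A. The dichotomy

We begin with the standard link between the Jacobian and the flow.

**Lemma 1 (Distances do not increase).** *If (1) is weakly contracting on a convex invariant set $C$, then $t\mapsto\|\phi_t(x)-\phi_t(y)\|$ is nonincreasing for all $x,y\in C$.*

*Proof.* The difference $e=\phi_t(x)-\phi_t(y)$ solves $\dot e=A(t)e$, where $A(t)$ is the average of $Df$ over the segment from $\phi_t(y)$ to $\phi_t(x)$. This segment lies in $C$ and $\mu$ is convex, so $\mu(A(t))\le0$. Apply (F1). ∎

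**Theorem 2 (Dichotomy).** *Let (1) be weakly contracting, in any norm, on a nonempty closed convex invariant set $C$. Exactly one of the following holds:*

*(i) $C$ contains an equilibrium, every equilibrium in $C$ is stable relative to $C$, and every trajectory in $C$ is bounded;*

*(ii) $C$ contains no equilibrium, and every trajectory in $C$ is unbounded.*

*Moreover,*

*(iii) if $x^*\in C$ is an equilibrium and $Df(x^*)$ is Hurwitz, then $x^*$ is the only equilibrium in $C$, and every trajectory in $C$ converges to it with rate $-\alpha(Df(x^*))$. More precisely, for each $R>0$ and $0<\beta<-\alpha(Df(x^*))$ there is $M$ such that*
$$\|\phi_t(y)-x^*\|\le Me^{-\beta t}\|y-x^*\|$$
*for all $t\ge0$ and all $y\in C$ with $\|y-x^*\|\le R$.*

*Proof.* By Lemma 1, the distance from a trajectory in $C$ to an equilibrium in $C$ never increases. Thus (i) holds as soon as $C$ contains an equilibrium. To establish the dichotomy, it remains to produce an equilibrium from a bounded trajectory.

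Among the closed convex invariant subsets of $C$ that contain a bounded trajectory, choose one, $K$, of least dimension. Let $x(t)$ be a bounded trajectory in $K$, and set
$$r(y)=\limsup_{t\to\infty}\|y-x(t)\|.$$
The function $r$ is convex and continuous, and it tends to infinity with $\|y\|$. Comparing $\phi_s(y)$ with $x(t+s)$ in Lemma 1 gives
$$r(\phi_s(y))\le r(y)\qquad(y\in K,\ s\ge0). \tag{2}$$
Hence the set $Z$ of minimizers of $r$ over $K$ is nonempty, compact, convex, and invariant. By the choice of $K$, the sets $Z$ and $K$ have the same affine hull. Take $z$ in the relative interior of $Z$, and a limit point $p\in K$ of $x(t)$, as $t\to\infty$, with $\|z-p\|=r(z)$. For small $\varepsilon>0$, the point $z_\varepsilon=z+\varepsilon(z-p)$ also lies in $Z$. Therefore
$$r(z)=r(z_\varepsilon)\ge\|z_\varepsilon-p\|=(1+\varepsilon)\,r(z).$$
It follows that $r(z)=0$, that is, $x(t)\to z$. Then $r(y)=\|y-z\|$, and (2) gives $\phi_s(z)=z$ for all $s\ge0$. So $z$ is an equilibrium.

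For part (iii), take $\delta$ and $M_0$ from (F3). By Lemma 1, the limit
$$d(y)=\lim_{t\to\infty}\|\phi_t(y)-x^*\|$$
exists and is $1$-Lipschitz on $C$. By (F3), it takes no value in $(0,\delta)$. Since $d(x^*)=0$ and $C$ is connected, $d\equiv0$. This proves convergence and uniqueness. The convergence is monotone, so Dini's theorem makes it uniform on the compact set $\{y\in C:\|y-x^*\|\le R\}$. All trajectories from this set are therefore within $\delta$ of $x^*$ at a common time $T$. Lemma 1 and (F3) now give the estimate with $M=M_0e^{\beta T}$. ∎

**Remark 3 (Scope of the statement).**

(i) Closedness is assumed in [1, Lemma 18] but omitted from [1, Theorem 19]. It is needed: on $C=(0,\infty)$, the system $\dot x=-x$ has bounded trajectories and no equilibrium.

(ii) If $C$ is convex and invariant but not closed, all our theorems apply to $\mathrm{cl}(C)$. The bound on $\mu(Df)$ extends by continuity. A solution starting in $\mathrm{cl}(C)$ is, while it exists, a limit of solutions in $C$. It therefore stays in $\mathrm{cl}(C)$ and, by Lemma 1, within a fixed distance of a solution in $C$. In particular, it does not blow up.

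(iii) The exponent $\beta=-\alpha(Df(x^*))$ need not be attained. The system $\dot x_1=-x_1+x_2$, $\dot x_2=-x_2$ is weakly contracting in $\ell_\infty$ and has the solution $(te^{-t},e^{-t})$. Also, $M$ must depend on $R$, as $\dot x=-\tanh x$ shows. △

**Remark 4 (Comparison with literature).** The function $r$ is Edelstein's asymptotic radius [7], and the idea of replacing an invariant set by its center comes from [4], [5]. Our simplification is to minimize the dimension. Moving a relative interior point away from a farthest limit point then does the work of Brouwer's theorem in [1], [2], and of Zorn's lemma and normal structure in [3], [4]. We know of no earlier proof of the dichotomy along these lines.

Connectedness of the domain is a familiar device for passing from local to global attraction. In part (iii) it replaces the iteration along line segments in [1]. That iteration is made quantitative in [8]. △

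### B. Convergence for polyhedral norms

A norm is *polyhedral* if its unit ball is a polytope. Weighted $\ell_1$- and $\ell_\infty$-norms are examples.

**Theorem 5 (Convergence to equilibria).** *Let (1) be weakly contracting, in a polyhedral norm, on a closed convex invariant set $C$ that contains an equilibrium. Then every trajectory in $C$ converges to an equilibrium.*

*Proof.* A trajectory $x(t)$ in $C$ is bounded. Let $\Delta$ be its diameter, and choose $N>0$ with $\|A(t)\|\le N$, where $A(t)=Df(x(t))$. We first find $h>0$ such that
$$\|I+hA(t)\|\le1\qquad\text{for all }t\ge0. \tag{3}$$
Let $w_i$ be the vertices of the unit ball, and write $\|\cdot\|=\max_j\ell_j(\cdot)$ with finitely many linear functionals $\ell_j$. Then
$$\|I+hA(t)\|=\max_{i,j}\big(\ell_j(w_i)+h\,\ell_j(A(t)w_i)\big).$$
If $\ell_j(w_i)=1$, the definition of $\mu$ gives $\ell_j(A(t)w_i)\le\mu(A(t))\le0$. The remaining values $\ell_j(w_i)$ are at most $1-\gamma$ for some $\gamma>0$. Thus $h=\gamma/N$ satisfies (3).

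Put $v=\dot x$ and $V=\|v\|$. Applying Lemma 1 to $x(t)$ and $x(t+\varepsilon)$, and letting $\varepsilon\to0^+$, shows that $V$ decreases to a limit $V_\infty$.

Fix $s,T>0$ and choose $\ell=\ell_j$ with $\ell(v(s+T))=V(s+T)$. Set $u(t)=V(s)-\ell(v(t))$. Since $\dot v=A(t)v$, inequality (3) gives, for $t\ge s$,
$$u+h\dot u=V(s)-\ell\big((I+hA(t))v\big)\ge V(s)-V(t)\ge0.$$
So $e^{t/h}u(t)$ is nondecreasing, and $u(t)\le e^{T/h}\big(V(s)-V(s+T)\big)$ on $[s,s+T]$. Integrating over this interval yields
$$TV(s)\le\Delta+Te^{T/h}\big(V(s)-V(s+T)\big).$$
Letting $s\to\infty$ gives $TV_\infty\le\Delta$ for every $T$, so $V_\infty=0$. Any limit point of $x(t)$ is therefore an equilibrium in $C$. The distance to it is nonincreasing, so the trajectory converges to it. ∎

**Remark 6 (Comparison with literature).** This result is stated in [1, Theorem 21] for piecewise analytic fields and $p\in\{1,\infty\}$. It is proved in [2, Theorem 2] for analytic fields and polyhedral norms. Our estimate is a continuous-time form of Ishikawa's argument for averaged iterations [9], and (3) is known for $\ell_1$ and $\ell_\infty$ (see, e.g., [10]). The removal of analyticity could also be derived from these works. We claim only the direct proof. △

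## IV. Doubly-Contracting Systems

Let $\mathcal S$ be a proper subspace of $\mathbb R^n$, and let $P$ be the orthogonal projection onto $\mathcal S^\perp$. For a matrix $A$, write $A_\perp=PA|_{\mathcal S^\perp}$.

A semi-norm with kernel $\mathcal S$ is a norm on $\mathcal S^\perp$. The semi-measure of $A$ in [1, Definitions 2 and 4] is precisely the measure of $A_\perp$ in this norm. By (F1), semi-contraction on $C$ therefore makes $Df(x)_\perp$ Hurwitz for every $x\in C$. We need only part of this information.

**Theorem 7 (Convergence under double contraction).** *Let (1) be weakly contracting on a closed convex invariant set $C$. Assume that*

*(A1) $f$ vanishes on $\mathcal S$, and $E=\mathcal S\cap C$ is nonempty;*

*(A2) $Df(z)_\perp$ is Hurwitz for every $z\in E$.*

*Then every trajectory in $C$ converges to some $x^*\in E$ with rate $-\alpha(Df(x^*)_\perp)$.*

*Proof.* We first argue locally. Since $f(x-Px)=0$,
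$$f(x)=G(x)Px,\qquad G(x)=\int_0^1Df(x-\tau Px)\,d\tau .$$
Fix $z\in E$ and $0<\beta<-\alpha(Df(z)_\perp)$. The map $G$ is continuous and $G(z)=Df(z)$. By (F2), there are a measure $\mu'$ on $\mathcal S^\perp$ and a radius $\delta>0$ such that $\mu'(G(x)_\perp)\le-\beta$ whenever $\|x-z\|\le\delta$.

A trajectory in $C$ that enters this ball stays in it, by Lemma 1. Its projection $w=Px$ solves $\dot w=G(x)_\perp w$, so $w=O(e^{-\beta t})$ by (F1). Then $\dot x=G(x)w=O(e^{-\beta t})$ as well. Hence $x(t)$ converges to a point of $E$ with error $O(e^{-\beta t})$.

To pass to all of $C$, define $d(y)=\lim_{t\to\infty}\operatorname{dist}(\phi_t(y),E)$. By Lemma 1, this limit exists and is $1$-Lipschitz on $C$. Its zero set is thus closed, and it contains $E$.

The zero set is also open in $C$. If $d(y)=0$, the bounded trajectory from $y$ has a limit point $z\in E$. It therefore comes within $\delta/2$ of $z$, where $\delta$ is a radius provided by the local argument at $z$. Every trajectory starting in $C$ within $\delta/2$ of $y$ then enters the ball of radius $\delta$ about $z$ and converges to a point of $E$.

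Since $C$ is connected, $d\equiv0$, and each trajectory converges to some $x^*\in E$. The local argument at $z=x^*$ gives the rate. ∎

**Remark 8 (Comparison with literature).** The hypothesis $\mathcal S\cap C\neq\emptyset$ is implicit in the proof of [1, Theorem 24], and it cannot be dropped. The system $\dot x=x(2-x)$ is strictly contracting on $C=[3/2,\infty)$ and vanishes on $\mathcal S=\{0\}$, yet its trajectories in $C$ converge to $2$. In the notation of [1], the spectral quantity in our rate is $\alpha_{\mathcal S^\perp}(Df(x^*)^{\mathsf T})$, which is what the rate argument there produces. △

## V. Application to Network Systems

Consider a connected weighted undirected graph with weights $a_{ij}$, Laplacian $L$, and algebraic connectivity $\lambda_2$. The diffusively-coupled network is
$$\dot x_i=f(t,x_i)-\sum_{j=1}^na_{ij}(x_i-x_j),\qquad x_i\in\mathbb R^k, \tag{4}$$
where $f$ is $C^1$ in $x$, and measurable and essentially bounded in $t$. Let $\mu_{p,Q}$ be the measure of the norm $\|Qx\|_p$, with $Q$ invertible. According to [1, Theorem 30], for any $p\in[1,\infty]$ the condition
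$$\mu_{p,Q}(Df(t,x))\le\lambda_2-c\quad\text{for all }t,x,\qquad c>0, \tag{5}$$
implies synchronization with rate $c$.

The proof there uses the "$(2,p)$-tensor norm," defined as the infimum of $(\sum_i\|v^i\|_2^2\|w^i\|_p^2)^{1/2}$ over representations $u=\sum_iv^i\otimes w^i$. This infimum is always zero. Replacing each term by $N$ copies of $(v^i/N)\otimes w^i$ divides the expression by $\sqrt N$. The next result shows that the gap cannot be repaired.

**Theorem 9 (Validity of the synchronization test).**

*(i) If (5) holds with $p=2$, then $\|x_i(t)-x_j(t)\|_2=O(e^{-ct})$ for all $i,j$ along every trajectory of (4).*

*(ii) For each $p\in[1,\infty]$ with $p\ne2$, there are a connected unweighted graph, a dimension $k$, and a smooth time-invariant $f$ satisfying (5) with $Q=I$, for which (4) has an equilibrium with pairwise distinct $x_i$.*

*Proof.* Let $J$ be the all-ones matrix and $\Pi=I-J/n$.

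For part (i), change coordinates so that $Q=I$, and put
$$W=\sum_{i<j}\|x_i-x_j\|_2^2=n\,x^{\mathsf T}(\Pi\otimes I)x.$$
Averaging (5) along segments gives
$$(x_i-x_j)^{\mathsf T}\big(f(t,x_i)-f(t,x_j)\big)\le(\lambda_2-c)\|x_i-x_j\|_2^2.$$
Since $L\succeq\lambda_2\Pi$, for almost every $t$,
$$\tfrac12\dot W\le(\lambda_2-c)W-n\,x^{\mathsf T}(L\otimes I)x\le-cW.$$

For part (ii), let $n=k=5^m$, and let $\chi$ be the quadratic character of the field with $n$ elements. Paley's matrix $S=(\chi(i-j))_{i,j}$ is symmetric, with zero diagonal and entries $\pm1$ elsewhere. It satisfies $SJ=0$ and $S^2=nI-J$ [11]. Take the graph with adjacency matrix $(J-I+S)/2$, and set $H=S/\sqrt n$ and $\sigma=\sqrt n/2$. Then
$$H^2=\Pi,\qquad H\Pi=\Pi H=H,\qquad L=\tfrac n2\Pi-\sigma H.$$
Since $H$ has trace zero, both $1$ and $-1$ are eigenvalues of $H$. Hence $\lambda_2=n/2-\sigma>0$. With $\lambda=\lambda_2-\sigma$, we have $L=\lambda\Pi+\sigma(2\Pi-H)$.

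Let $U=\Pi$ if $p<2$, and $U=H$ if $p>2$. Define $X=(2\Pi+H)U$. Because $(2\Pi-H)(2\Pi+H)=3\Pi$,
$$LX=\lambda X+3\sigma U. \tag{6}$$
Write $x_i,u_i,h_i$ for the rows of $X,U,H$. Put $\rho=\max_i\|u_i\|_p$ and $D=\min_{i\ne j}\|x_i-x_j\|_p$. We claim that $D/\rho\to\infty$ as $m\to\infty$.

- If $p<2$, then $\rho\le2$ and $\|x_i-x_j\|_p\ge\|h_i-h_j\|_p-4$. For $i\ne j$ we have $\|h_i-h_j\|_2^2=2$ and $\|h_i-h_j\|_\infty\le1/\sigma$. Hence $\|h_i-h_j\|_p^p\ge2\sigma^{2-p}\to\infty$.
- If $p>2$, then $\rho\le n^{1/p-1/2}\to0$. Since $X=\Pi+2H$, we have $D\ge1-4\rho$.

Fix $m$ with $D\ge10\rho$. Let $b$ be the continuous function equal to $1$ on $[0,\rho]$, equal to $0$ on $[5\rho,\infty)$, and affine in between. Define
$$F(y)=\sum_ib(\|y-x_i\|_p)\,u_i .$$
The $i$th term is $\frac14$-Lipschitz in $\ell_p$ and vanishes outside the open ball of radius $5\rho$ about $x_i$. These balls are disjoint. Splitting any segment at their boundaries shows that $F$ is also $\frac14$-Lipschitz.

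Moreover, $F=u_i$ on the ball of radius $\rho$ about $x_i$. Convolve $F$ with a smooth probability density supported in the $\ell_p$-ball of radius $\rho$ about the origin. The result is a smooth $\frac14$-Lipschitz map $\tilde F$ with $\tilde F(x_i)=u_i$.

Finally, set $f(y)=\lambda y+3\sigma\tilde F(y)$. Then
$$\mu_{p,I}(Df(y))\le\lambda+\tfrac34\sigma=\lambda_2-\tfrac14\sigma,$$
so (5) holds. By (6), $f(x_i)$ is the $i$th row of $LX$, which is $\sum_ja_{ij}(x_i-x_j)$. Thus the distinct points $x_1,\dots,x_n$ form an equilibrium of (4). ∎

**Remark 10 (Comparison with literature).** Part (i) is the classical quadratic argument; see [12], [13]. Part (ii) does not affect the non-Euclidean results of Aminzare and Sontag [14] for special graphs, such as complete graphs, paths, and stars. Our suspicion of the general test came from the theory of Markovian couplings, whose rates can fall short of the spectral gap [15]. △

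## VI. Conclusion

On a closed convex invariant set, the dichotomy for weakly contracting systems follows from the convexity of the asymptotic radius and a choice of least dimension. The convergence theorems for polyhedral norms and for doubly-contracting systems also have short direct proofs. For $p\ne2$, it remains to characterize the graphs on which (5) guarantees synchronization.
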